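\documentclass[a4paper,11pt,reqno]{amsart}
\usepackage{a4wide,amssymb,amsmath,amsthm,enumitem}
\usepackage[round]{natbib}

\newcommand{\E}{{\mathbb E}}
\renewcommand{\P}{{\mathbb P}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\ck}{{\mathcal K}}
\newcommand{\cl}{{\mathcal L}}
\newcommand{\cp}{{\mathcal P}}
\newcommand{\cs}{{\mathcal S}}
\newcommand{\xs}{x^\star}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\jb}[1]{\langle #1\rangle}
\newcommand{\hyp}[1]{\textup{(${\mathcal A}$#1)}}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{rem}{Remark}

\title[The optimal almost sure rate of stochastic root finding]{The optimal
  almost sure rate of stochastic root finding under verifiable conditions, in
  every dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
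  Randomly truncated stochastic algorithms find the root $\xs$ of a continuous
  function $u\colon\R^d\to\R^d$ as soon as $(u(x)\,|\,x-\xs)>0$ for $x\neq\xs$
  and the noisy evaluations of $u$ have a locally bounded second moment. We
  determine how fast an algorithm can drive $\norm{u(X_n)}$ to zero under these
  two conditions when $u$ is locally H\"older of order $s$. In terms of the
  number $n$ of evaluations, the optimal exponent is $s/(2s+\beta_d)$, where
  \[
    \beta_1=\beta_2=0,\qquad \beta_3=\frac23,\qquad \beta_4=\frac67,\qquad
    \beta_d=\frac{2(d-3)}{d-1}\quad(d\ge5).
  \]
  One algorithm, which knows neither $s$ nor any constant, attains every smaller
  exponent almost surely. Conversely, for each algorithm there is a single
  problem with additive Gaussian noise on which every larger exponent almost
  surely fails. We also obtain the minimax rate up to logarithmic factors.
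\end{abstract}

\maketitle

\section{Introduction}

Many questions in statistics and simulation amount to solving an equation
$u(x)=0$ from noisy evaluations of $u$. The classical method is the recursion of
\citet{RM}, whose convergence theory needs a linear growth bound.
\citet{CZ} removed this bound by restarting the recursion whenever it leaves a
compact set, which is then enlarged. \citet{L08} showed that their algorithm
converges almost surely under two simple conditions: the sign condition
$(u(x)\,|\,x-\xs)>0$, and a second moment which is bounded on compact sets.

This theorem gives no speed. The central limit theorems of \citet{PJ} and, for
the truncated algorithm, of \citet{L13} give the rate $n^{-1/2}$, but they
require a non-degenerate Jacobian matrix at the unknown root. Without such a
hypothesis $u$ may be arbitrarily flat near $\xs$, and the natural measure of
accuracy is the residual $\norm{u(X_n)}$. We ask how small it can be made with
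$n$ evaluations.

In dimension one, bisection methods adapt to flat roots \citep{YBR}. For
monotone Lipschitz functions the residual can be made of order $n^{-1/2}$ up to
logarithms \citep{CL,YL}. The sign condition is much weaker than monotonicity.
Its non-strict form is known in optimisation as the Minty condition, and under
it the best published rate we know of for Lipschitz functions is $n^{-1/4}$
\citep{DDJ,AKW}. With exact evaluations, on the other hand, a cutting plane
method converges geometrically \citep{AFSZ}.

We find the exact exponent in every dimension and for every H\"older order $s>0$.
It is
\begin{equation}
  \label{eq:alpha}
  \alpha=\frac{s}{2s+\beta_d},\qquad
  \beta_1=\beta_2=0,\quad \beta_3=\frac23,\quad \beta_4=\frac67,\quad
  \beta_d=\frac{2(d-3)}{d-1}\ \text{ for } d\ge5 .
\end{equation}
For Lipschitz functions and $d=1,2,3,\dots$ this gives
\[
  \alpha=\frac12,\ \frac12,\ \frac38,\ \frac7{20},\ \frac13,\ \frac5{16},\ \dots
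  \ \longrightarrow\ \frac14 .
\]
The upper bound holds almost surely under local hypotheses only. The lower bound
holds for all algorithms, with additive Gaussian noise, and along the trajectory
on one fixed problem. Throughout, we count evaluations and disregard all other
computations.

Here is the reason for these values. At accuracy $\eps$ the function lives on a
grid with $M=\eps^{-1/s}$ cells per side, and reading it on one cell takes
$\eps^{-2}$ evaluations. Call this one unit. A cutting plane placed to within
$\rho$ cells costs $(M/\rho)^2$ units. Such planes stall when the set of possible
roots has thickness $\rho$ in some directions. To go on, one needs a zero of the
components of $u$ in those directions, and this is a Brouwer fixed point problem.
For $d\ge5$ the worst set is a thickened plane, and the Brouwer problem costs
$\rho^{d-3}$. For $d=3,4$ it is a thickened line. A line can be scanned cheaply,
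so the Brouwer problem has to be hidden on a sparse set, and it then costs
$\rho^{(d-1)/2}$. Balancing the two costs gives $M^{\beta_d}$. Dimensions three
and four therefore need their own lower bound, and dimension four its own
algorithm.

Several ingredients come from earlier work. Deepening a cut by an auxiliary step
is the idea of \citet{AFSZ}. Searching for a fixed point by bisection, and hiding
one at the end of a thin tube, go back to \citet{HPV}; see also \citet{CD}. In
dimension four we follow a homotopy in the manner of \citet{Eaves}, after a random
sampling in the manner of \citet{Aldous}. Our random surfaces are two-parameter
relatives of the paths used for local search by \citet{Aaronson} and \citet{SY}.
\citet{CT} proved that randomised algorithms need order $\rho^{k-1}$ exact
evaluations for a Brouwer problem in dimension $k$. We need this bound under
Gaussian noise, and we prove it up to logarithms by a different argument.

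Section~\ref{sec:frame} fixes the setting. Section~\ref{sec:results} states the
almost sure result (Theorem~\ref{thm:as}) and the finite sample result behind it
(Theorem~\ref{thm:minimax}). The upper and lower bounds are proved in
Sections~\ref{sec:upper} and~\ref{sec:lower}.

\section{General framework}
\label{sec:frame}

A \emph{problem} consists of a random variable $Z$ and a measurable function $U$
with values in $\R^d$ such that $u(x)=\E(U(x,Z))$ is continuous on $\R^d$. It has
\emph{Gaussian noise} if $U(x,Z)=u(x)+Z$ with $Z$ standard normal in $\R^d$.

Let $(Z_t)_t$ be independent copies of $Z$. At step $t$, an \emph{algorithm}
chooses a point $x_t$, observes $U(x_t,Z_t)$ and proposes an estimate $X_t$. Its
choices are measurable functions of the observations made so far and of an
independent random seed. We use the following hypotheses.
\begin{itemize}[leftmargin=3.5em]
\item[\hyp1] There is $\xs$ such that $u(\xs)=0$ and $(u(x)\,|\,x-\xs)>0$ for all
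  $x\neq\xs$.
\item[\hyp2] The function $x\mapsto\E(\norm{U(x,Z)}^2)$ is bounded on compact
  sets.
\item[\hyp3] $\norm{u}_{s,R}<\infty$ for all $R<\infty$.
\end{itemize}
Here $s=m+\varsigma$ with $m$ an integer and $0<\varsigma\le1$, and
$\norm{u}_{s,R}$ is the smallest number that bounds, on the closed ball $B(0,R)$,
the derivatives of $u$ of orders $0,\dots,m$ and the $\varsigma$-H\"older constant
of those of order $m$. The case $s=1$ is that of locally Lipschitz functions.

We shall use the following randomly truncated algorithm. Starting from $Y_0=0$
and $\sigma_0=0$, let
\begin{equation}
  \label{eq:chen}
  Y_{i+\frac12}=Y_i-\frac{U(Y_i,Z_{i+1})}{i+1},\qquad
  (Y_{i+1},\sigma_{i+1})=
  \begin{cases}
    (Y_{i+\frac12},\sigma_i)&\text{if }\norm{Y_{i+\frac12}}\le\sigma_i+1,\\
    (0,\sigma_i+1)&\text{otherwise.}
  \end{cases}
\end{equation}
By \citet[Theorem~1]{L08}, $Y_i\to\xs$ a.s. under \hyp1 and \hyp2.

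We also use the median of means \citep{NY}. Assume that
$\E(\norm{U(x,Z)-u(x)}^2)\le d$, and let $\eta\le1$ and $\delta\le1/2$. Then
$C\eta^{-2}\log(1/\delta)$ observations at $x$ give an estimate of $u(x)$ whose
error exceeds $\eta$ with probability at most $\delta$. We round these estimates
to rational values, so that the choices based on them raise no question of
measurability.

The letters $c$ and $C$ denote positive constants that depend only on $d$ and $s$
and may change from line to line. We write $\beta$ for $\beta_d$.

\section{Almost sure rate of convergence}
\label{sec:results}

\begin{thm}
  \label{thm:as}
  Let $d\ge1$ and let $\alpha$ be given by~\eqref{eq:alpha}.
  \begin{enumerate}[label=\textup{(\roman*)}]
  \item There is an algorithm, depending only on $d$, such that $X_n\to\xs$ a.s.
    for every problem satisfying \hyp1 and \hyp2. If \hyp3 also holds for some
    $s>0$, then
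    \[
      n^{\alpha'}\norm{u(X_n)}\longrightarrow0\quad\text{a.s. for all }\alpha'<\alpha .
    \]
  \item For every algorithm and every $s>0$, there is a problem with Gaussian
    noise which satisfies \hyp1, \hyp2 and \hyp3 and for which
    \[
      \limsup_n n^{\alpha'}\norm{u(X_n)}=\infty\quad\text{a.s. for all }\alpha'>\alpha .
    \]
  \end{enumerate}
\end{thm}

Theorem~\ref{thm:as} rests on a result for a fixed number of observations. Let
$\cp_s(R)$ be the class of problems satisfying \hyp1 with $\norm{\xs}\le1$,
$\norm{u}_{s,R}\le1$ and $\E(\norm{U(x,Z)-u(x)}^2)\le d$ on $B(0,R)$.

\begin{thm}
  \label{thm:minimax}
  There is $R<\infty$, depending only on $d$, such that the following holds for
  every $s>0$ and all $n\ge n_0(d,s)$.
  \begin{enumerate}[label=\textup{(\roman*)}]
  \item There is an algorithm, whose points and estimates stay in $B(0,R)$, such
    that for every problem in $\cp_s(R)$
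    \[
      \P\big(\norm{u(X_n)}\le n^{-\alpha}(\log n)^C\big)\ge1-1/n .
    \]
  \item For every algorithm, there is a problem in $\cp_s(\infty)$ with Gaussian
    noise such that
    \[
      \P\big(\norm{u(X_n)}\ge n^{-\alpha}(\log n)^{-C}\big)\ge1-C/\log n .
    \]
  \end{enumerate}
\end{thm}

\begin{rem}
  For Lipschitz functions, the exponent $1/4$ is thus suboptimal in each
  dimension, and it is the best one that holds in all dimensions. If $u$ is
  infinitely differentiable, the algorithm of Theorem~\ref{thm:as} attains every
  exponent below $1/2$.
\end{rem}

\begin{rem}
  We have not optimised the powers of the logarithm. The lower bounds are proved
  for general vector fields, and we do not claim them for gradients.
\end{rem}

\begin{proof}[Proof of Theorem~\ref{thm:as}\,(i)]
  Let $s_1,s_2,\dots$ enumerate the positive rationals. The algorithm works in
  stages. Stage $i$ begins with one step of~\eqref{eq:chen}, which gives $Y_i$.
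  For each $m\le i$ with $2^i\ge n_0(d,s_m)$, we run the algorithm of
  Theorem~\ref{thm:minimax} with parameters $s_m$ and $2^i$ on the problem
  $U(Y_i+\cdot\,,Z)/i$, and we add $Y_i$ to its estimate. These points and $Y_i$
  itself are the candidates. At each of them we estimate $u/i$ with
  $\eta=2^{-i/2}$ and $\delta=4^{-i}$, and we keep the candidate with the smallest
  estimated norm. Let $X_n$ be the point kept at the last completed stage. If this
  is stage $i$, then $n\le Ci^22^i$.

  Almost surely, $\norm{Y_i-\xs}\le1$ for all large $i$, and then the candidates
  lie in $B(\xs,R+1)$. On this ball the variance of $U/i$ is at most $d$ for large
  $i$. By the Borel--Cantelli lemma, a.s. for large $i$ the residual of the kept
  point exceeds that of any candidate by at most $2i2^{-i/2}$. Comparing with
  $Y_i$ gives $u(X_n)\to0$, hence $X_n\to\xs$.

  Assume \hyp3 and fix $s_m\le s$. For large $i$, the rescaled problem belongs to
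  $\cp_{s_m}(R)$ whenever $\norm{Y_i-\xs}\le1$. A second use of the
  Borel--Cantelli lemma shows that $\norm{u(X_n)}$ is eventually bounded by a
  power of $i$ times $2^{-is_m/(2s_m+\beta)}$. It remains to let $s_m$ increase to
  $s$.
\end{proof}

\section{Proof of the upper bound}
\label{sec:upper}

Fix a large $n$ and $\eps\in[n^{-1/2},1]$. We describe a procedure that stops at a
point where $\norm{u}\le\eps$. All estimates are medians of means with
$\delta=\exp(-\log^2n)$. The \emph{cost} of an operation is its number of
observations multiplied by $\eps^2$, and $A\lessapprox B$ means
$A\le C(\log n)^CB$. There are two basic operations.

\emph{Measurement at $x$ with precision $\theta\le1$.} We estimate $u(x)$ to within
$\theta\eps/4$, at cost $\lessapprox\theta^{-2}$. If the estimate has norm at most
$3\eps/4$, the whole procedure stops at $x$. Otherwise the \emph{result} $v$ is the
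normalised estimate, and
\begin{equation}
  \label{eq:meas}
  \norm{u(x)}\ge\eps/2,\qquad\norm{v-\nu}\le\theta,\qquad
  \text{where }\nu=u(x)/\norm{u(x)} .
\end{equation}
The statements below are understood to hold unless the procedure stops.

\emph{Reading a cell.} Let $\kappa=1/(128\sqrt d)$ and $h=c\,\eps^{1/s}$. Given a
cube $\Gamma\subset\R^d$ of any dimension, we divide it dyadically until its cells
have side at most $h$. Each cell carries the equispaced nodes of Lagrange
interpolation of degree $\lceil s\rceil$ in each variable. To every node we attach
in advance an estimate of $u$ to within $c\,\eps$, which is paid for only when it
is read. The piecewise interpolant $g$ of these estimates is continuous on
$\Gamma$. By Taylor's formula, if $c$ is small enough,
\begin{equation}
  \label{eq:interp}
  \norm{g-u}\le\kappa\eps\quad\text{on }\Gamma .
\end{equation}
Reading $g$ on one cell costs $\lessapprox1$.

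We argue on the event that all estimates are correct and that no random draw fails
in the proof of Lemma~\ref{lem:four}. Up to a first failure, the number of
estimates (read or not) and of draws is polynomial in $n$. So this event has
probability at least $1-1/n$.

In the rest of the section, \emph{lengths are measured in units of $h$}. The root
lies in a ball of radius $M=1/h$, and $\log M\le C\log n$. Let $C_1=40d^2$, and let
$r_0$ be a large constant depending on $d$. We may assume that $M\ge r_0$. The proof
uses two lemmas. In both, all points used or returned lie within $Cr$ of $b$, with
$C$ depending only on $d$.

\begin{lemma}
  \label{lem:flat}
  Let $1\le j\le d$ and $1\le\rho\le r\le M$. At cost
  $\lessapprox(r/\rho)^2+\rho^{d-j-1}$, one can find an affine subspace of
  dimension $j-1$ which meets $B(b,2r)$ and which passes within $C_1\rho$ of $\xs$
  if $\xs\in B(b,r)$.
\end{lemma}

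\begin{lemma}
  \label{lem:four}
  Let $d=4$ and $r_0\le r\le M$. At cost $\lessapprox r^{6/7}$, one can find either
  one ball of radius $9r/10$ or two balls of radius $r/3$, whose union contains
  $\xs$ if $\xs\in B(b,r)$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}\,(i)]
  We keep a list of balls, one of which contains $\xs$. We start from $B(0,M)$ and
  replace every ball of radius $r>r_0$ as follows.
  \begin{itemize}[leftmargin=2em]
  \item If $d\le3$, we apply Lemma~\ref{lem:flat} with $j=1$, taking
    $\rho=r/(2C_1)$ for $d\le2$ and $\rho=r^{2/3}$ for $d=3$. At cost
    $\lessapprox r^\beta$ we get one ball of radius $r/2$.
  \item If $d=4$, we apply Lemma~\ref{lem:four}. Since $2\cdot3^{-6/7}<1$, the sum
    of the $\beta$-th powers of the radii decreases by at least $cr^\beta$.
  \item If $d\ge5$, we apply Lemma~\ref{lem:flat} with $j=2$ and
    $\rho=r^{2/(d-1)}$, at cost $\lessapprox r^\beta$. The part of the ball within
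    $C_1\rho$ of the line is covered by balls of radius $2C_1\rho\le r^{2/3}$ whose
    radii sum to at most $3r$. There are $O(\log\log M)$ generations, so all the
    radii that ever occur sum to $\lessapprox M$. Moreover
    $r^\beta\le M^{\beta-1}r$, because $\beta\ge1$.
  \end{itemize}
  In each case the total cost and the final number of balls are
  $\lessapprox M^\beta$. Around each final ball we read $g$ on a circumscribed cube,
  at cost $\lessapprox1$, and we stop if $\norm{g}\le\eps/2$ at some point.
  By~\eqref{eq:interp}, $\norm{u}\le\eps$ at such a point, and $\xs$ is such a point.

  The radii decrease geometrically, so all points lie in $B(0,RM)$ with $R$
  depending only on $d$. The number of observations is
  $\lessapprox\eps^{-2}M^\beta\le C\eps^{-1/\alpha}$. It is at most $n$ for
  $\eps=n^{-\alpha}(\log n)^C$ with $C$ large. If the procedure ever tries to exceed
  $n$ observations or to leave $B(0,RM)$, or ends without stopping, we return $0$.
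\end{proof}

We now prove the two lemmas. We need a way to produce cuts and a geometric fact.
The orthogonal projection of $v$ on a subspace $E$ is written $v_E$.

\begin{lemma}
  \label{lem:cut}
  Let $p\in\R^d$, let $E$ be a subspace of dimension $k$, and let $1\le\rho\le M$ and
  $\theta\le1/32$. At cost $\lessapprox\theta^{-2}+\rho^{k-1}$, one can make a
  measurement of precision $\theta$, at a point of $p+E$ within $8\sqrt d\,\rho$ of
  $p$, whose result satisfies
  \[
    (v\,|\,\xs-p)\le\rho/2+\theta\norm{\xs-p}-8\rho\norm{v_E} .
  \]
\end{lemma}

\begin{proof}
  Let $\Gamma\subset p+E$ be a cube of centre $p$ and side $16\rho$, and let $\Pi$ be
  the projection on $\Gamma$. We first find a zero in $\Gamma$ of
  $x\mapsto x-\Pi(x-g(x))$, which is immediate if $k=0$. We read the cells along the
  boundary of $\Gamma$. If the map has no zero on this boundary, its degree on
  $\Gamma$ is $1$. We halve $\Gamma$ along a grid hyperplane and read the cells along
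  the new face. Either the map vanishes on this face, or its degree is non-zero on
  one of the halves, and the values read tell us which. After $O(\log M)$ such
  steps, each reading $O(\rho^{k-1})$ cells, we have found a zero or reached a single
  cell which contains one.

  The zero $x$ satisfies $(g(x)\,|\,x-x')\le0$ for all $x'\in\Gamma$. We measure at
  $x$. By~\eqref{eq:meas} and~\eqref{eq:interp},
  $(\nu\,|\,x-x')\le2\kappa\norm{x-x'}\le\rho/4$. By \hyp1, $(\nu\,|\,\xs-x)\le0$.
  Therefore
  \[
    (v\,|\,\xs-x')\le\rho/4+\theta\norm{\xs-x'} .
  \]
  Take $x'=p-8\rho\,v_E/\norm{v_E}$, or $x'=p$ if $v_E=0$.
\end{proof}

\begin{lemma}
  \label{lem:geom}
  Let $1\le j\le d'\le d$ and $\rho\le r$, and let $p^\star\in\R^{d'}$ be unknown.
  Assume that for each $p\in B(b,2r)\subset\R^{d'}$ and each subspace $E$ of
  codimension $j$, we can request a vector $v$ with $1/2\le\norm{v}\le1$ such that,
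  if $p^\star\in B(b,r)$,
  \begin{equation}
    \label{eq:cut}
    (v\,|\,p^\star-p)\le\rho-8\rho\norm{v_E} .
  \end{equation}
  Then $O(\log(2r/\rho))$ requests give an affine subspace of dimension $j-1$ which
  meets $B(b,2r)$ and which passes within $C_1\rho$ of $p^\star$ if
  $p^\star\in B(b,r)$.
\end{lemma}

\begin{proof}
  Let $\ck$ be the convex set of points of $B(b,r)$ which satisfy all the
  inequalities~\eqref{eq:cut} obtained so far. If it is empty, we return any
  subspace through $b$. Otherwise, let $\ck^+=\ck+B(0,\rho)$. By John's theorem,
  $\ck^+$ lies between an ellipsoid and its dilate by the factor $d$. If $\ck^+$
  contains no $j$-dimensional ball of radius $40d\rho$, it is therefore within
  $C_1\rho$ of the affine subspace through the centre of the ellipsoid spanned by
  its $j-1$ longest axes. We return this subspace.

  If $\ck^+$ contains such a ball, we make a request with $p$ the centre of gravity
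  of $\ck^+$ and $E$ the orthogonal complement of the directions of the ball. The
  new set $\ck^+$ lies in the old one and in
  \[
    \{x:\ (v\,|\,x-p)\le2\rho-8\rho\norm{v_E}\} .
  \]
  By \citet{Gr}, the half-space $(v\,|\,x-p)\le0$ contains at most a fraction $1-1/e$
  of the volume. If $\norm{v_E}\ge1/4$, nothing more remains. Otherwise
  $\norm{v-v_E}\ge1/4$, so the range of $(v\,|\,\cdot)$ on $\ck^+$ has length at
  least $20d\rho$. A convex body contains the two cones over any of its sections, so
  under the uniform law on $\ck^+$ the density of $(v\,|\,\cdot)$ is at most
  $d/(20d\rho)$. The slab $0\le(v\,|\,x-p)\le2\rho$ then has at most a tenth of the
  volume. In both cases the volume of $\ck^+$ is multiplied by at most $3/4$. It
  cannot fall below that of $B(0,\rho)$ while $\ck$ is non-empty.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:flat}]
  Apply Lemma~\ref{lem:geom} to $p^\star=\xs$, and answer the requests by
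  Lemma~\ref{lem:cut} with $\theta=\rho/(32r)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:four}]
  The statements about $\xs$ are made under the assumption $\xs\in B(b,r)$. The
  bounds on the cost do not use it.

  Let $T=r^{6/7}$ and $\rho_0=r^{4/7}$. Lemma~\ref{lem:flat} with $j=2$ and
  $\rho=\rho_0$ gives a line at cost $\lessapprox T$. We choose orthonormal
  coordinates $x=(z,y)\in\R\times\R^3$ in which this line is $y=0$ and $b$ has first
  coordinate $0$. Vectors are written $v=(v_1,v')$. The root
  $\xs=(z^\star,y^\star)$ satisfies $|z^\star|\le r$ and
  $\norm{y^\star}\le C_1\rho_0$. As $r$ is large, it is enough to establish one of
  \begin{equation}
    \label{eq:goal}
    z^\star\le3r/4,\qquad z^\star\ge-3r/4,\qquad|z^\star|>r/2 .
  \end{equation}

  Let $A$ be a large integer constant and $\bar l=\lceil\log_2r^{2/7}\rceil$. For
  $0\le l\le\bar l$, split $[-r/2,r/2]$ into $A4^l$ \emph{intervals of level $l$}, of
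  length $\ell_l=r/(A4^l)$. The midpoint of an interval $I$ is $z_I$. Put
  $\rho_l=2^{-l}\rho_0$ and $\theta_l=\rho_l/(16\ell_l)$. Then
  $\theta_l\le Ar^{-1/7}$ is as small as we wish, and
  \begin{equation}
    \label{eq:scales}
    \theta_l^{-2}+\rho_l\le C4^{-l}T,\qquad\rho_l^3=8^{-l}T^2,\qquad
    1\le\rho_{\bar l}^3\le T .
  \end{equation}

  A measurement of precision $\theta_l$ is \emph{decisive} if $|v_1|>2\theta_l$. In
  that case $\nu_1$ has the sign of $v_1$, and $|\nu_1|\ge\theta_0=A\rho_0/(16r)$. All
  the measurements below are made at points with $|z|\le r/2$ and
  $\norm{y}\le C\rho_0$, where $C$ depends neither on $A$ nor on $s$. By \hyp1,
  $\nu_1(z^\star-z)\le\norm{y-y^\star}\le C\rho_0$. For $A$ large, a decisive
  measurement thus gives one of the first two inequalities in~\eqref{eq:goal}, and
  we are done. So we assume that none occurs, and we establish the third.

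  \emph{Step 1: a centre for each interval.} For each interval $I$ of level $l$ we
  compute $y_I\in\R^3$ such that $\norm{y^\star-y_I}\le C_1\rho_l$ if $z^\star\in I$.
  At level $0$ we take $y_I=0$. If $I$ has level $l\ge1$ and parent $I'$, we apply
  Lemma~\ref{lem:geom} in the slice $\{z_I\}\times\R^3$, with $j=1$, $\rho=\rho_l$,
  $p^\star=y^\star$ and the ball $B(y_{I'},2C_1\rho_l)$. A request $(p,E)$ is answered
  by $v'$, where $v$ is given by Lemma~\ref{lem:cut} at $(z_I,p)$ with precision
  $\theta_l$. If $z^\star\in I$, then $\norm{\xs-(z_I,p)}\le2\ell_l$ and
  $|v_1(z^\star-z_I)|\le2\theta_l\ell_l$, so
  \[
    (v'\,|\,y^\star-p)\le\rho_l/2+4\theta_l\ell_l-8\rho_l\norm{v_E} .
  \]
  This implies~\eqref{eq:cut}. Since $E$ is a plane, \eqref{eq:scales} bounds the cost
  by $\lessapprox4^{-l}T$ per interval, hence by $\lessapprox T$ in total.

  We always have $\norm{y_I-y_{I'}}\le4C_1\rho_l$. Call the intervals of level
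  $\bar l$ \emph{leaves}. Summing over the levels, we get $\norm{y_I}\le4C_1\rho_0$
  for all $I$, and
  \begin{equation}
    \label{eq:leaf}
    \norm{y^\star-y_J}\le5C_1\rho_l\quad\text{if $z^\star$ and the leaf $J$ lie in the
      same interval of level $l$.}
  \end{equation}

  \emph{Step 2: adverse points.} Fix a leaf $J$ and let $R_l=12C_1\rho_l$. In the slice
  $z=z_J$, consider the cube $\Gamma=\{y:\norm{y-y_J}_\infty\le R_0\}$ and its
  interpolant $g=(g_1,g')$. A point $y\in\Gamma$ is \emph{adverse} if $y=y_J$ or if
  $g'(y)=-t(y-y_J)$ for some $t\ge0$. It has level $l\in\{1,\dots,\bar l\}$ if
  $R_l\le\norm{y-y_J}_\infty\le2R_l$. It has level $0$ if $y\in\partial\Gamma$ or
  $g'(y)=0$.

  Suppose that we have found an adverse point $y$ of level $l$, and measure at
  $x=(z_J,y)$ with precision $\theta_l$. We claim that the interval of level $l$
  containing $J$ does not contain $z^\star$. The measurement is not decisive, so
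  $|\nu_1|\le3\theta_l$ and $\norm{\nu'}\ge3/4$. By~\eqref{eq:meas}
  and~\eqref{eq:interp}, $\nu'$ is within $2\kappa$ of $g'(y)/\norm{u(x)}$. Hence
  $g'(y)\neq0$, $\norm{y-y_J}\ge R_l$ and $(\nu'\,|\,y-y_J)\le-R_l/2$. If the interval
  contained $z^\star$, then~\eqref{eq:leaf} would give
  \[
    (\nu\,|\,x-\xs)\le3\theta_l\ell_l-6C_1\rho_l+5C_1\rho_l<0,
  \]
  contrary to \hyp1.

  \emph{Step 3: finding an adverse point.} For $l=\bar l,\bar l-1,\dots,1$ in turn, we
  read $\lceil4^{-l}T\log^2n\rceil$ cells drawn independently and uniformly among the
  at most $C\rho_l^3$ cells that meet $\{\norm{y-y_J}_\infty\le2R_l\}$. We end the
  search as soon as one of them contains an adverse point of level $l$. The cost is
  then $\lessapprox4^{-l}T$. The draw \emph{fails} if more than $T$ cells contain such
  a point and none of them is drawn. By~\eqref{eq:scales}, this has probability at
  most $\exp(-c\log^2n)$.

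  If the search finds nothing, at most $\bar lT+C\rho_{\bar l}^3\lessapprox T$ cells
  contain an adverse point. Among these closed cells we explore the connected
  cluster $W$ of $y_J$, at cost $\lessapprox T$. It contains an adverse point of level
  $0$. Indeed, a point of $\partial W\setminus\partial\Gamma$ lies in a neighbouring
  cell outside the cluster, so it is not adverse. If $W\cap\partial\Gamma$ has no
  adverse point either, the homotopy $(1-t)(y-y_J)+tg'(y)$ does not vanish on
  $\partial W$. Then $g'$ has degree $1$ on the interior of $W$ and vanishes there.

  \emph{Step 4: conclusion.} As long as some leaf has not been discarded, we apply
  Steps~3 and~2 to it. For some $l$, this discards at cost $\lessapprox4^{-l}T$ the
  interval of level $l$ containing that leaf. There are $A4^l$ intervals of level
  $l$, and each is discarded at most once. After a total cost $\lessapprox T$ nothing
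  is left, and $|z^\star|>r/2$.
\end{proof}

\section{Proof of the lower bounds}
\label{sec:lower}

Both lower bounds follow from the next lemma. In its proof, $M$ is large and
$\lambda=\log M$. A family of smooth maps is called \emph{regular} if, for each
order, the derivatives of that order are bounded by a deterministic constant that
does not depend on $M$.

\begin{lemma}
  \label{lem:hard}
  For all large $M$, there are a random point $a\in B(0,M)$ and a regular random map
  $F\colon\R^d\to\R^d$, with $\norm{F}\le5$, that have the following properties.
  \begin{enumerate}[label=\textup{(\alph*)}]
  \item $F(x)$ is a positive multiple of $x-a$ if $\norm{x-a}\le1$, and
    $(F(x)\,|\,x-a)\ge1$ if $\norm{x-a}\ge1$.
  \item Let $\chi_0\colon\R^d\to[0,1]$ be smooth and equal to $1$ outside $B(0,1)$, and
    let $\tilde F=\chi_0(\cdot-a)F$. If $\eps\le1/\lambda$ and
    $n\eps^2\le M^\beta/\lambda^{11}$, then every algorithm that observes
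    $\eps\tilde F(x_t)+Z_t$, with $Z_t$ standard normal, satisfies
    \[
      \P\big(\norm{\tilde F(X_n)}<1/2\big)\le C/\lambda .
    \]
  \end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}\,(ii)]
  Take $M^{2s+\beta}=n\log^{12}n$, $\eps=cM^{-s}$ and $u(x)=\eps F(Mx)$. For $c$ small
  this problem belongs to $\cp_s(\infty)$. Lemma~\ref{lem:hard} with $\chi_0=1$ gives
  $\P(\norm{u(X_n)}<\eps/2)\le C/\log n$ on average over $(a,F)$, hence for some
  realisation.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:as}\,(ii)]
  We nest independent pairs $(a_i,F_i)$, given by Lemma~\ref{lem:hard} for a fast
  growing sequence $(M_i)_{i\ge1}$. Fix $\chi_0$ vanishing on $B(0,1/4)$. Let
  $h_0=\eps_0=n_0=1$, $b_0=0$, $u_0(x)=\chi_0(x)x$, and
  \begin{gather*}
    h_i=\frac{h_{i-1}}{20M_i},\qquad b_i=b_{i-1}+h_ia_i,\qquad\eps_i=2^{-i}h_i^s,\\
    u_i(x)=\eps_i\tilde F_i\Big(\frac{x-b_{i-1}}{h_i}\Big),\qquad
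    n_i=\Big\lfloor\frac{M_i^\beta}{\eps_i^2\log^{11}M_i}\Big\rfloor .
  \end{gather*}
  We choose each $M_i$ so large that $n_i>n_{i-1}$, $\eps_i\le1/\log M_i\le2^{-i}$ and
  \[
    n_i^{-\alpha-1/i}\le\eps_i\le2^{-i}\eps_{i-1}h_{i-1}/n_{i-1} .
  \]
  Since $\norm{u_i}_{s,\infty}\le C2^{-i}$ for $i\ge1$, the function
  $u=\sum_{i\ge0}u_i$ with Gaussian noise satisfies \hyp2 and \hyp3. The points $b_i$
  converge to some $\xs$, and $\norm{\xs-b_i}\le h_i/10$. By~(a), $u_i(\xs)=0$ and
  \begin{equation}
    \label{eq:nested}
    (u_i(x)\,|\,x-\xs)\ge0\ \text{ for all }x,\qquad
    (u_i(x)\,|\,x-\xs)\ge\eps_ih_i/2\ \text{ if }\norm{x-b_i}\ge h_i .
  \end{equation}
  Hence \hyp1 holds.

  The sum $\sum_{m>i}u_m$ is bounded by $C2^{-i}\eps_i/n_i$. By Pinsker's inequality,
  removing it changes the law of the first $n_i$ steps by at most $C2^{-i}$ in total
  variation. Conditionally on $u_0,\dots,u_{i-1}$ and $b_{i-1}$, the algorithm is then
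  one of those covered by~(b). By the Borel--Cantelli lemma, a.s.
  $\norm{u_i(X_{n_i})}\ge\eps_i/2$ for all large $i$.

  For large $i$, the inequality $\norm{u_i(x)}\ge\eps_i/2$ implies
  $\norm{u(x)}\ge\eps_i/8$. Indeed, outside $B(b_{i-1},h_{i-1})$,
  \eqref{eq:nested} and the form of $u_0$ give
  $\norm{u(x)}\ge\eps_{i-1}h_{i-1}/4$. Inside this ball, $u_m=0$ for $m<i-1$. The
  vector $u_{i-1}(x)$ is zero or makes an angle at most $\pi/6$ with $x-\xs$, and
  $u_i(x)$ makes an angle at most $\pi/2$ with it. So
  $\norm{u_{i-1}(x)+u_i(x)}\ge\norm{u_i(x)}/2$, and the later terms are $o(\eps_i)$.

  Thus a.s. $\norm{u(X_{n_i})}\ge n_i^{-\alpha-1/i}/8$ for all large $i$. By Fubini's
  theorem, this holds a.s. for some realisation of the pairs $(a_i,F_i)$.
\end{proof}

We turn to Lemma~\ref{lem:hard}. Put $x_{n+1}=X_n$. A single observation carries very
little information, so we keep track of a sparse random subset of the points. Let
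$V_1,\dots,V_n$ be uniform on $[0,(\lambda\eps)^{-2}]$ and let $V_{n+1}$ be uniform on
$[0,1]$. These variables are independent of each other and of everything else, and the
algorithm does not see them. The point $x_t$ is \emph{marked} if $V_t<1$. In
particular $x_{n+1}$ is marked. With $D=M^\beta$, the expected number $T$ of marked
points satisfies
\begin{equation}
  \label{eq:T}
  T=1+\lambda^2n\eps^2\le2D/\lambda^9\qquad\text{if }d\ge3 .
\end{equation}

\begin{lemma}
  \label{lem:compare}
  Let $\P$ and $\P'$ be the laws of the run when the observations are
  $\eps G(x_t)+Z_t$ and $\eps G'(x_t)+Z_t$. Assume that $\norm{G-G'}^2\le50q$ with
  $q\colon\R^d\to[0,1]$, and let $t_q=\inf\{t\le n+1:V_t<q(x_t)\}$. If $W\in[0,1]$
  depends only on the $x_t$ and $V_t$ with $t\le t_q$, then
  \[
    \max\big(\E W-2\E'W,\ \E'W-2\E W\big)\le50\lambda^{-2}\,\P(t_q<\infty) .
  \]
\end{lemma}

\begin{proof}
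  Consider the seed, the $V_t$ with $t\le t_q$ and the observations with $t<t_q$. By
  the chain rule, the relative entropy of their law under $\P$ with respect to their
  law under $\P'$ is at most
  \[
    25\eps^2\,\E\sum_{t\le t_q\wedge n}q(x_t)=25\lambda^{-2}\,\P(t_q\le n) .
  \]
  It bounds $\int(\sqrt\phi-\sqrt{\phi'})^2$, where $\phi$ and $\phi'$ are densities
  of the two laws. We conclude from $\phi\le2\phi'+2(\sqrt\phi-\sqrt{\phi'})^2$ and
  the symmetric inequality.
\end{proof}

For $d\ge3$, write $x=(z,y)\in\R^j\times\R^k$, with $j=1$ if $d\le4$ and $j=2$ if
$d\ge5$. Let $a$ be uniform on the ball of radius $M$ of $\R^j\times\{0\}$, and put
$\jb{x}=(1+\norm{x}^2)^{1/2}$. The next lemma provides a map that points away from
$\{y=0\}$, except on a set that is hard to exploit.

\begin{lemma}
  \label{lem:maze}
  Let $d\ge3$. There are regular random maps $f\colon\R^d\to\R^k$ and
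  $\psi\colon\R^d\to[0,1]$, independent of $a$, such that $\norm{f}\le1$, $\psi=1$ on
  $\{\norm{y}\le2\}$, $(f(x)\,|\,y)\ge1$ where $\psi(x)<1$, and the following holds.
  Let
  \begin{equation}
    \label{eq:q}
    q(x)=\psi(x)^2\jb{y}^2/\jb{x-a}^2 .
  \end{equation}
  For $n$ and $\eps$ as in Lemma~\ref{lem:hard}, every algorithm that observes
  $\eps\,(0,f(x_t))+Z_t$ satisfies
  \begin{equation}
    \label{eq:maze}
    \P\big(\norm{f(x_{n+1})}<1\big)
    +\E\min\Big(1,\sum_{x_t\ \mathrm{marked}}q(x_t)\Big)\le C/\lambda .
  \end{equation}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:hard}]
  If $d\le2$, take $a$ uniform on $B(0,M)$ and $F(x)=2(x-a)/\jb{x-a}$. By Pinsker's
  inequality, the run is within $\lambda^{-5}$ in total variation of a run on pure
  noise. For the latter, $X_n\in B(a,1)$ has probability at most $1/M$. This
  gives~(b), and the rest is clear.

  Let $d\ge3$. Take a smooth $\chi\colon\R^d\to[0,1]$ equal to $1$ on $B(0,1)$ and to
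  $0$ outside $B(0,2)$, and set
  \[
    F(x)=\big(1-\chi(x-a)\big)\,(0,f(x))+4\psi(x)\jb{y}\frac{x-a}{\jb{x-a}^2} .
  \]
  Since $\jb{y}\le\jb{x-a}$, this map is regular and $\norm{F}\le5$. On $B(a,1)$ it is
  a positive multiple of $x-a$. Let $\norm{x-a}\ge1$. If $\psi(x)=1$, then
  $(F(x)\,|\,x-a)\ge2\jb{y}-\norm{y}\ge1$. If $\psi(x)<1$, then $\chi(x-a)=0$ and
  $(F(x)\,|\,x-a)\ge(f(x)\,|\,y)\ge1$. This proves~(a).

  On $B(a,2)$ we have $q\ge1/5$, so $\norm{\tilde F-(0,f)}\le7\sqrt q$ everywhere. We
  apply Lemma~\ref{lem:compare}, conditionally on $(a,f,\psi)$, to $G=(0,f)$,
  $G'=\tilde F$ and the indicator $W$ of the event
  \[
    \{t_q<\infty\}\cup\{\norm{f(x_{n+1})}<1\}\cup\{q(x_{n+1})>1/196\} .
  \]
  Given the run and the set of marked points, the $V_t$ of these points are uniform on
  $[0,1]$. So $\E W\le C/\lambda$ by~\eqref{eq:maze}, and therefore
  $\E'W\le C/\lambda$. When $W=0$, we have $\norm{\tilde F(X_n)}\ge1/2$.
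\end{proof}

It remains to prove Lemma~\ref{lem:maze}. There are two constructions, and they end in
the same way. Let $e_1$ be the first basis vector of $\R^k$. For
$y\notin-\R_+e_1$, let ${\mathcal R}(y)$ be the rotation which sends $e_1$ to
$y/\norm{y}$ and fixes the vectors orthogonal to both. We shall choose a fixed ball or
cube $O\subset\R^k$ centred at $0$, and a map $\Theta$ with values in the unit ball of
$\R^k$. For $y$ outside $O$, we set
\begin{equation}
  \label{eq:close}
  f={\mathcal R}(y)\,\Theta,
\end{equation}
which means $f=y/\norm{y}$ where $\Theta=e_1$. Outside $O$, we shall have $\Theta=e_1$
on the cone $y_1\le-0.9\norm{y}$, so $f$ is regular if $\Theta$ is. Suppose that
$\Theta$ has norm $1$ and degree $-1$ on $\partial O$. It equals $e_1$ off a disc of
$\partial O$ on which ${\mathcal R}$ is homotopic to the identity matrix. Hence the
degrees of $y/\norm{y}$ and $\Theta$ add up, and $f$ has degree $0$ on $\partial O$. By
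Hopf's theorem \citep[\S7]{Milnor}, a map of degree $0$ between spheres of the same
dimension is homotopic to a constant. So $f$ extends smoothly to $O$ with norm $1$.

\begin{proof}[Proof of Lemma~\ref{lem:maze} for $d=3,4$]
  Here $k=d-1$ and $\beta=2k/(k+4)$, so that
  \begin{equation}
    \label{eq:MD}
    M^2=D^{1+4/k},\qquad D\le M .
  \end{equation}

  \emph{Step 1: coordinates.} Let $\mu_1=1$ if $k=2$, and $(\mu_1,\mu_2)=(2/3,1/3)$ if
  $k=3$. For $\tau>1000$ and $\xi\in\R^{k-1}$ with $|\xi_i|<\tau^{\mu_i}$, put
  \[
    y=
    \begin{cases}
      (\tau,\xi_1)&\text{if }k=2,\\
      \big(\xi_1,\ (\tau^{2/3}+\xi_2)\cos\tau^{1/3},\
      (\tau^{2/3}+\xi_2)\sin\tau^{1/3}\big)&\text{if }k=3 .
    \end{cases}
  \]
  This map is injective, since successive turns of the spiral are more than
  $4\pi\tau^{1/3}$ apart. On its image $\Omega$, the norm $\norm{y}$ is comparable to
  $\tau^{2/k}$, and $y_1>-0.9\norm{y}$. The derivatives of positive order of
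  $(\tau,\xi)$ with respect to $y$ are bounded. To see this for $k=3$, use polar
  coordinates $(\varrho,\varphi)$ for $(y_2,y_3)$. Then $\tau=\varphi^3$ and
  $\xi_2=\varrho-\varphi^2$, the radius $\varrho$ is comparable to $\varphi^2$, and the
  derivatives of order $i$ of $\varphi$ are $O(\varrho^{-i})$. We say that
  $(z,y)\in\R\times\Omega$ lies \emph{above} the point $p=(\tau,z)$ of the plane.

  Let $O$ be a ball containing the part $\tau\le2000$ of $\Omega$. Let $l_0$ be a large
  constant such that the part $\tau\ge2^{l_0}$ lies outside $2O$.

  \emph{Step 2: a random surface.} For $l\ge l_0$, let $\cs_l$ be the family of squares
  $S=p_S+2^l[-1,1]^2$, with $p_S\in2^l\Z^2$, which lie in $\{\tau\ge2^l\}$. The
  \emph{core} of $S$ is $p_S+2^l[-\frac12,\frac12)^2$. The cores of level $l$ are
  disjoint and cover $\{\tau\ge2^{l+2}\}$. Let $\omega\colon\R^2\to[0,1]$ be smooth,
  supported in $(-1,1)^2$ and equal to $1$ on $[-\frac12,\frac12]^2$. With independent
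  vectors $\eta_S$ uniform on $[-1,1]^{k-1}$, set
  \[
    \zeta_i(p)=\sum_{l\ge l_0}\ \sum_{S\in\cs_l}l^{-2}2^{l\mu_i}\,
    \omega\big(2^{-l}(p-p_S)\big)\,\eta_{S,i} .
  \]
  The derivatives of positive order of $\zeta$ are bounded, and
  $|\zeta_i|\le\tau^{\mu_i}/2$ if $l_0$ is large. Define the \emph{sheet}
  \[
    \Sigma=\{(z,y)\in\R\times\Omega:\ \tau\le D+2,\ \norm{\xi-\zeta(\tau,z)}\le2\} .
  \]
  It stays away from the lateral boundary $|\xi_i|=\tau^{\mu_i}$ of $\Omega$.

  Let $\Theta_0$ be a smooth map from $\R^{k-1}$ to the unit sphere of $\R^k$, equal to
  $e_1$ outside $B(0,1)$ and of degree $\pm1$. Let $\chi_1\colon\R\to[0,1]$ be smooth,
  equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. We put
  \[
    \Theta=e_1+\chi_1(\tau-D)\big(\Theta_0(\xi-\zeta(\tau,z))-e_1\big)
    \quad\text{on }\R\times\Omega,
  \]
  and $\Theta=e_1$ elsewhere. Near $\partial O$ we have $\zeta=0$, and $\partial O$ meets
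  $\{\norm{\xi}\le1\}$ in a disc parametrised by $\xi$. So $\Theta$ has degree $-1$ on
  $\partial O$ for one of the two orientations of $\Theta_0$. We define $f$
  by~\eqref{eq:close}, with a fixed extension to $O$. Then $\norm{f}=1$, except at
  points of $\Sigma$ with $\tau\ge D$. From fixed cut-off functions of $y$, $\tau-D$ and
  $\xi-\zeta$, we get a regular $\psi$ which equals $1$ on $\R\times O$ and where
  $\Theta\neq e_1$, and which vanishes outside $\Sigma\cup(\R\times2O)$.

  \emph{Step 3: the sheet can only be explored slowly.} A \emph{hit} is a marked point
  $x_t\in\Sigma$. Let $p_t=(\tau_t,z_t)$ be the point below it. We join $p_t$ by a
  segment to the nearest point of the set formed by the line $\{\tau=0\}$ and the points
  below earlier hits. Let $\cl$ be the sum of the lengths of these segments. We claim
  that
  \begin{equation}
    \label{eq:length}
    \E\cl\le C\lambda^7T\le CD/\lambda^2 .
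  \end{equation}

  Let $H_l$ be the number of squares of $\cs_l$ that have a hit above them. From such a
  hit, the segments lead to $\{\tau=0\}$, so they have length at least $2^l$ inside
  $p_S+2^l[-2,2]^2$. Each point of the plane lies in at most $25$ of these enlarged
  squares. Hence
  \begin{equation}
    \label{eq:H}
    H_l\le25\cdot2^{-l}\cl .
  \end{equation}
  Call $S$ \emph{discovered} if the first hit above $S$ lies above its core, and let
  $N_l$ be the number of discovered squares in $\cs_l$. A hit whose segment has length
  in $[2^{l+2},2^{l+3})$, with $l\ge l_0$, discovers the square of $\cs_l$ whose core it
  lies above. Therefore
  \begin{equation}
    \label{eq:N}
    \E\cl\le CT+\sum_{l_0\le l\le C\lambda}2^{l+3}\,\E N_l .
  \end{equation}

  Fix $S\in\cs_l$. Let $\P'$ be the joint law of $\zeta$ and of the run when $f$ is
  replaced by $y/\norm{y}$ above $S$. Hits are still defined by $\Sigma$. The two maps
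  differ only on the part of $\Sigma$ above $S$. So Lemma~\ref{lem:compare} applies,
  conditionally on $\zeta$, with the indicator of this set, and the run is stopped at
  the first hit above $S$.

  Let $h_S$ be the probability under $\P$ that there is a hit above $S$. Let $n_S$ be
  the number of marked points above the core, counted up to and including the first hit
  above $S$ if there is one. Put $\pi_l=4l^42^{-l}$ and $m_l=(\lambda^2\pi_l)^{-1}$. Let
  $W_1$ be the indicator of the event that $S$ is discovered and $n_S\le m_l$. Let
  $W_2=1$ if there is a hit above $S$, and $W_2=\min(1,n_S/m_l)$ otherwise.

  Under $\P'$, the vector $\eta_S$ is independent of the run and of the other
  $\eta_{S'}$. Given these, each marked point above the core is a hit with probability
  at most $\prod_i2l^22^{-l\mu_i}\le\pi_l$. A union bound over the first
  $\lfloor m_l\rfloor$ such points gives
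  \[
    \E'W_1\le\pi_lm_l\,\E'W_2=\lambda^{-2}\,\E'W_2 .
  \]
  We now apply Lemma~\ref{lem:compare} to $W_1$ and to $W_2$. Since
  $\E W_2\le h_S+\E n_S/m_l$, we obtain
  \[
    \P(S\text{ is discovered})\le\frac{\E n_S}{m_l}+\E W_1
    \le C\big(\lambda^2\pi_l\,\E n_S+\lambda^{-2}h_S\big) .
  \]
  Summing over $S$ gives $\E N_l\le C(\lambda^2\pi_lT+\lambda^{-2}\E H_l)$.
  By~\eqref{eq:H} and~\eqref{eq:N},
  \[
    \E\cl\le C\lambda^7T+C\lambda^{-1}\E\cl .
  \]
  As $\cl$ is bounded and $\lambda$ is large, this and~\eqref{eq:T}
  prove~\eqref{eq:length}.

  \emph{Step 4: conclusion.} If $\norm{f(x_{n+1})}<1$, then $\cl\ge D$.
  By~\eqref{eq:length}, this has probability at most $C/\lambda^2$.

  For the second term of~\eqref{eq:maze}, we condition on $\zeta$ and on the run, which
  are independent of $a$, and we identify $a$ with a uniform point of $[-M,M]$. Consider
  the hits with $2^{l+2}\le\tau_t<2^{l+3}$, where $l\ge l_0$, and let
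  $\ell_l=2^lM/D\ge2^l$. By~\eqref{eq:H}, the probability that $|z_t-a|\le\ell_l$ for one
  of them is at most $CH_l\ell_l/M\le C\cl/D$. For each of them, the mean of $q(x_t)$ on
  the event $|z_t-a|>\ell_l$ is at most
  \[
    \frac{C2^{4l/k}}{M\ell_l}=\frac{CD\,2^{l(4/k-1)}}{M^2}\le\frac{CD^{4/k}}{M^2}=\frac CD,
  \]
  by~\eqref{eq:MD}. Any other marked point with $\psi(x_t)\neq0$ has $\norm{y_t}\le C$, so
  the mean of $q(x_t)$ is at most $C/M\le C/D$. Altogether, the second term is at most
  $C(\lambda\,\E\cl+T)/D\le C/\lambda$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:maze} for $d\ge5$]
  Here $k=d-2\ge3$ and $M^2=D^{1+2/(k-1)}$. The maps $f$ and $\psi$ depend only on $y$.

  \emph{Step 1: a random flow.} Let $N=\lceil\log_2D\rceil$. For vertices $v,w$ of the
  hypercube $\{0,1\}^N$, let $\gamma(v,w)$ be the path from $v$ to $w$ that corrects the
  coordinates in order, seen as a unit flow. Orient each square face, and give it an
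  independent weight uniform on $\{1,\dots,N^3\}$. Call this family of weights $\eta$,
  and let $\partial\eta$ be the weighted sum of the unit flows around the squares. Set
  \[
    J_v=\gamma(v,0)+\partial\eta .
  \]
  A closed walk of length at most $3N$ reduces to back and forth steps after at most
  $9N^2$ exchanges of consecutive steps, and each exchange adds the flow around one
  square. So $\gamma(v,0)-\gamma(v,w)-\gamma(w,0)=\partial\eta'$ for integer weights
  $\eta'$ with $\norm{\eta'}_1\le9N^2$. It follows that, for all $v$ and $w$,
  \begin{equation}
    \label{eq:shift}
    \text{the laws of $J_v$ and $J_w+\gamma(v,w)$ are within $9/N$ in total variation.}
  \end{equation}

  \emph{Step 2: from a flow to a map.} Let $J$ be an integer flow of value $1$ from $v$
  to $0$ (a circulation if $v=0$), with at most $N^4$ units on each edge. Each vertex $w$
  is given \emph{nodes} $(w,\iota)$, where $\iota=0$ or
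  $\iota=(i,l)\in\{1,\dots,N\}\times\{1,\dots,N^4\}$. If an edge in direction $i$ carries
  $\bar l$ units from $w$ to $w'$, we draw an arc from $(w,(i,l))$ to $(w',(i,l))$ for each
  $l\le\bar l$. Within each vertex we draw further arcs that match the nodes where an arc
  arrives with those where an arc leaves, by a fixed rule. An unmatched node is joined to
  $(w,0)$. Each node then belongs to at most two arcs, which depend only on the values of
  $J$ at its vertex. The arcs form a unit flow from $(v,0)$ to $(0,0)$.

  Write the nodes in binary, and split the digits into $k-1$ blocks of equal length, with
  those of $\iota$ in the first block. This labels the nodes by points of
  $\{0,\dots,m-1\}^{k-1}$, where
  \[
    m\le C(D\lambda^5)^{1/(k-1)} .
  \]
  The labels at the two ends of an arc differ in one coordinate. We place each node in
  $\Z^k$ by appending to its label the sum of the coordinates modulo $m$. The node
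  $(0,0)$ is at the origin, and each line parallel to an axis contains at most one node.
  We route each arc first in the direction in which the labels differ, then in the last
  direction. Each of the two segments lies on a line through an end of the arc. We obtain
  a flow on the edges of $\Z^k$ which is bounded by $2$.

  Now consider the unit cubes centred at the points of $\Z^k$. On each face we put a fixed
  smooth map to the unit sphere, equal to $e_1$ near the boundary of the face, whose degree
  is the flow through the face. We extend it as a constant in the normal direction near
  the face. The degree on the boundary of a cube is then its net outflow. When this is $0$,
  Hopf's theorem gives a smooth filling of norm $1$. Otherwise we take any smooth filling
  of norm at most $1$. Faces and cubes that carry no flow get the constant $e_1$. This
  defines $\Theta$. Let $O$ be the cube at the origin, where the degree is $-1$, and define
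  $f$ by~\eqref{eq:close}. If $v=0$, we fill $O$ with any smooth map of norm at most $1$.

  We choose each filling as a function of the $2k$ flows through the faces of the cube.
  There are finitely many cases, so $f$ is regular. Let $\psi$ be a regular cut-off function
  equal to $1$ for $\norm{y}_\infty\le m$ and to $0$ for $\norm{y}_\infty\ge m+1$.

  Assign to each $y$ one cube containing it. We say that $(z,y)$ \emph{touches} a vertex if
  one of the $k$ lines parallel to the axes through the centre of this cube contains a node
  of that vertex. A point $x$ touches at most $k$ vertices, and $f(x)$ depends only on the
  values of $J$ at these vertices. If $\norm{f(x)}<1$, then $x$ touches $v$.

  \emph{Step 3: the source is not found.} We take $J=J_v$ with $v$ uniform. Let $w_1$ and
  $w_2$ be two further independent uniform vertices. Let $t_i$ be the first index of a marked
  point that touches a vertex of $\gamma(v,w_i)$. By symmetry,
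  \[
    \P\big(\norm{f(x_{n+1})}<1\big)\le\P(t_1<\infty)\le2\,\P(t_2\le t_1,\ t_2<\infty) .
  \]
  By~\eqref{eq:shift}, replacing $J_v$ by $J_{w_1}+\gamma(v,w_1)$ changes the last
  probability by at most $9/N$. The maps built from $J_{w_1}+\gamma(v,w_1)$ and from
  $J_{w_1}$ differ only at points that touch $\gamma(v,w_1)$, and the event is determined at
  time $t_1$. Let $\P'$ refer to the run with $J_{w_1}$. Lemma~\ref{lem:compare}, applied
  conditionally on $(v,w_1,w_2,\eta)$, gives
  \[
    \P(t_2\le t_1,\ t_2<\infty)\le2\,\P'(t_2<\infty)+C/\lambda .
  \]
  Under $\P'$ the run is independent of $(v,w_2)$, and a given vertex lies on
  $\gamma(v,w_2)$ with probability at most $(N+1)2^{-N}$. By~\eqref{eq:T},
  \[
    \P'(t_2<\infty)\le k(N+1)2^{-N}T\le C/\lambda .
  \]
  This bounds the first term of~\eqref{eq:maze}.

  Finally, $a$ is uniform on a disc of radius $M$ and independent of the run. For every
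  $x$, the function~\eqref{eq:q} satisfies
  $\E\,q(x)\le Cm^2\lambda/M^2\le C\lambda^6/D$. The second term of~\eqref{eq:maze} is
  therefore at most $C\lambda^6T/D\le C/\lambda$.
\end{proof}

\end{document}
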